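# Long Projection Steps for Monotone Variational Inequalities and Osgood's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the explicit method $x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-r_nAx_n)$, where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. The limiting case $r_n=\infty$ is the Frank–Wolfe method. Let $\omega$ be a concave modulus. We prove that the gap function tends to zero for all such parameters, all bounded closed convex subsets of Hilbert spaces and all monotone mappings with modulus of continuity $O(\omega)$ if and only if $\int_0^1dt/\omega(t)=\infty$. When the integral is finite, the iterates can converge weakly to a non-solution of a strongly monotone problem. We also determine, for every $\omega$ and up to absolute constants, the dimension-free worst-case gap of generalized fictitious play. Applications to viscosity approximation and saddle point problems are given.

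**Keywords** Variational inequality · Monotone mapping · Osgood condition · Frank–Wolfe method · Viscosity approximation

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is *monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in C,$$
holds with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$. The *gap function* of $A$ is
$$G(x)=\sup_{y\in C}\langle Ax,x-y\rangle\ge0 .$$
Its zeros form the solution set $VI(C,A)$ of the variational inequality. For $r=\infty$, the symbol $P_C(x-ra)$ will denote any minimizer of $\langle a,\cdot\rangle$ on $C$.

In 1956, Frank and Wolfe [1] introduced, for gradients, the iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n,\qquad u_n\in\operatorname*{arg\,min}_{y\in C}\langle Ax_n,y\rangle. \tag{1.1}$$
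When $A$ is the gradient of a convex function, uniform continuity of $A$ suffices for convergence of the function values (Xu [2]). With $\alpha_n=1/(n+1)$, scheme (1.1) is Hammond's *generalized fictitious play* [3]. It contains fictitious play for matrix games, whose convergence is due to Robinson [4]. Later, Fukushima [5] used the direction $P_C(x-rAx)-x$ with a line search for smooth strongly monotone problems, and Zhu and Marcotte [6] treated smooth monotone problems by letting $r$ increase.

In 2016, Sunthrayuth, Cho and Kumam [7] studied viscosity methods for resolvents under the conditions

(C1) $\{\alpha_n\}\subset(0,1)$, $\lim_{n\to\infty}\alpha_n=0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;

(C2) $r_n>0$ and $\lim_{n\to\infty}r_n=\infty$.

Their Theorem 7.2 asserts that, for a Meir–Keeler contraction $f$, the explicit scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)P_C(x_n-r_nAx_n) \tag{1.2}$$
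converges to a solution for every continuous monotone $A$. This is not correct as stated, because [7, Lemma 7.1] identifies the explicit step with the resolvent. Indeed, take $C=[-1,1]$, $A=I$, $f=0$, $x_1=1$, $\alpha_n\le1/2$ and $r_n\ge3$. Then $|x_{n+1}|=1-\alpha_n\to1$, although $VI(C,A)=\{0\}$.

In this example the long step receives too much weight. It is therefore natural to give it the small weight instead:
$$u_n=P_C(x_n-r_nAx_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n,\quad\forall n\ge1. \tag{1.3}$$
We allow $r_n=\infty$, so (1.3) contains (1.1). *Does (1.3) solve every continuous monotone problem on a bounded set under (C1) and (C2)? If not, exactly how much continuity is needed?*

The closest result known to us is due to Hough [8]. He recently proved that $G(x_n)\to0$ for (1.1) under (C1) when $C\subset\mathbb R^d$ is compact and $A$ is monotone and of class $C^1$, which settled a conjecture of Hammond. His argument differentiates $G$ along the limiting differential inclusion. For further results under geometric or coercivity assumptions, see [8–10].

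In this paper, motivated by [7] and [8], we show that the exact requirement on the modulus of continuity $\omega$ of $A$, when $H$, $C$ and the parameters are otherwise arbitrary, is
$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{1.4}$$
This is Osgood's uniqueness condition for ordinary differential equations [11], although uniqueness plays no part in our proofs. Thus the modulus $t\log(1/t)$ always suffices, while $t\log^\theta(1/t)$ with $\theta>1$ does not. Sufficiency extends Hough's theorem to non-Lipschitz mappings, noncompact sets and finite steps, with no coupling between $\alpha_n$ and $r_n$. Necessity is shown by an infinite-dimensional example. We also obtain the sharp dimension-free rate of generalized fictitious play for every modulus. As applications, we restore the viscosity term of (1.2) and treat saddle point problems.

## 2 Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Put
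$$L(t)=\frac{\omega(t)}t\quad(t>0),\qquad \Omega(\delta)=1+\int_\delta^1\frac{dt}{\omega(t)}\quad(0<\delta\le1).$$
The function $L$ is nonincreasing. Hence, for $t\ge0$, $k\ge1$ and $\rho>0$,
$$\omega(t)\ge\min\{t,1\},\qquad\omega(kt)\le k\omega(t),\qquad\omega(t)\le L(\rho)(t+\rho). \tag{2.1}$$
The letter $c$ denotes positive absolute constants, which may change from line to line.

**Definition 2.1** A mapping $A:C\to H$ is *$\omega$-continuous* if there is $K\ge1$ with $\|Ax-Ay\|\le K\omega(\|x-y\|)$ for all $x,y\in C$. The pair $(C,A)$ is *normalized* if $A$ is monotone, this inequality holds with $K=1$, and $\operatorname{diam}C\le1$.

If $A$ is monotone and $\omega$-continuous and $D\ge\max\{1,\operatorname{diam}C\}$, then $C/D$ and $x\mapsto A(Dx)/(KD)$ form a normalized pair. This rescaling preserves (1.3), with $r_n$ replaced by $Kr_n$, and divides the gap by $KD^2$.

**Lemma 2.2** (see [12, Chapter III]) *If $A:C\to H$ is continuous and monotone, then $VI(C,A)$ is nonempty, closed and convex. It consists of the points $x\in C$ such that $\langle Ay,x-y\rangle\le0$ for all $y\in C$.*

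A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for each $\epsilon>0$ there is $\delta>0$ such that $\epsilon\le\|x-y\|<\epsilon+\delta$ implies $\|f(x)-f(y)\|<\epsilon$.

**Lemma 2.3** (Meir and Keeler [13], Suzuki [14]) *A Meir–Keeler contraction $f:C\to C$ has a unique fixed point. For each $\epsilon>0$ there is $k_\epsilon<1$ such that $\|f(x)-f(y)\|\le k_\epsilon\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.*

**Lemma 2.4** *Let $S$ be a skew-adjoint operator on $H$ with $\|S\|\le4$, and let $\rho>0$. There is a monotone mapping $\Phi:H\to H$ such that $\Phi x=Sx$ for $\|x\|\le\rho$ and*
$$\|\Phi x-\Phi y\|\le c\min\{\|x-y\|,\rho\},\quad\forall x,y\in H.$$

*Proof* By scaling, assume that $\rho=1$ and $\|S\|\le1$. Put $\chi(s)=\min\{1,(3-s)_+\}$, $\psi(s)=3\min\{2,(s-1)_+\}$ and
$$\Phi x=\chi(\|x\|)Sx+\psi(\|x\|)\frac{x}{\|x\|},\qquad\Phi0=0.$$
This mapping is bounded and continuous. Off the spheres of radii $1,2,3$, it is $C^1$ with derivative bounded by $c$. For $x=se$ with $\|e\|=1$, and $v=\lambda e+v'$ with $v'\perp e$, we have
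$$\langle\Phi'(x)v,v\rangle=s\chi'(s)\lambda\langle Se,v'\rangle+\psi'(s)\lambda^2+\frac{\psi(s)}s\|v'\|^2 .$$
For $2<s<3$ this is at least $-3|\lambda|\|v'\|+3\lambda^2+\frac32\|v'\|^2\ge0$. Elsewhere $\chi'=0$, so it is again nonnegative. A segment meets the three spheres in finitely many points, and integration along segments proves the lemma. □

## 3 Main Results

We begin with an estimate which replaces differentiation of the gap. Its proof uses monotonicity at three points of the trajectory and at a fourth, extrapolated point. The resulting error is quadratic in the second differences of the trajectory, and so it can be summed over all scales.

**Lemma 3.1** *Let $(C,A)$ be normalized, $1\le T\le2$ and $0<\delta\le1$. Let $u:[0,T]\to C$ be a step function, $X(t)=\int_0^tu(\tau)\,d\tau$ and $x(t)=X(t)/t$. Suppose that*
$$\langle Ax(t),u(t)-y\rangle\le2\omega(\delta),\quad\forall t\in[1,T),\ y\in C. \tag{3.1}$$
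*Then $TG(x(T))\le G(x(1))+c/\Omega(\delta)$.*

*Proof* Put $E(s)=sG(x(s))$ and $\Delta=E(T)-E(1)$. We may assume that $\Delta>0$. For $s\in[1,T]$ and $\tau\in[1,T)$, let
$$B(s,\tau)=s\sup_{y\in C}\langle Ax(s),u(\tau)-y\rangle,$$
and let $B(s,\tau)=0$ for other $\tau$. Since $x'=(u-x)/t$, the curve $x$ is $1$-Lipschitz on $[1,T]$. Thus (3.1) gives
$$0\le B(s,\tau)\le6\omega(h)\quad\text{if } h\ge\max\{\delta,|s-\tau|\}. \tag{3.2}$$
For $h>0$, define
$$U_s(h)=\int_{s-h}^sB(s,\tau)\,d\tau,\qquad V_s(h)=\int_s^{s+h}B(s,\tau)\,d\tau,\qquad\beta(h)=\frac1{h^2}\int_1^TU_s(h)\,ds .$$
Then
$$0\le\beta(h)\le6(T-1)L(h),\quad\forall h\ge\delta. \tag{3.3}$$

First, we homogenize $A$ in the manner of Andersen and Ye [15]. On the cone $\mathcal K=\{(ty,t):y\in C,\ t>0\}\subset H\times\mathbb R$, put
$$\hat A(ty,t)=t\,(Ay,-\langle Ay,y\rangle).$$
This mapping is monotone, because
$$\langle\hat A(ty,t)-\hat A(sz,s),(ty,t)-(sz,s)\rangle=ts\langle Ay-Az,y-z\rangle.$$
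The curve $Z(t)=(X(t),t)$ lies in $\mathcal K$, and for almost every $\tau\in[1,T]$,
$$\langle\hat AZ(s),Z'(\tau)\rangle=s\langle Ax(s),u(\tau)-x(s)\rangle=B(s,\tau)-E(s). \tag{3.4}$$
For $1\le t<s\le T$ it follows that
$$0\le\langle\hat AZ(s)-\hat AZ(t),Z(s)-Z(t)\rangle=U_s(s-t)-V_t(s-t)-(s-t)\big(E(s)-E(t)\big). \tag{3.5}$$
Together with (3.2), this yields
$$E(s)-E(t)\le6\omega(h)\quad\text{if } t\le s\text{ and }h\ge\max\{\delta,s-t\}. \tag{3.6}$$
In particular, $\Delta\le6$.

Next, we record a standard square function estimate. Fix $y_0\in C$, let $v=(u-y_0)\mathbf 1_{[1,T]}$, and put
$$g_h(t)=\int_0^h\big(v(t+s)-v(t-s)\big)\,ds,\qquad\Gamma(h)=\frac1{h^2}\int_{\mathbb R}\|g_h(t)\|^2dt .$$
For $t\in[1+h,T-h]$ we have $g_h(t)=X(t+h)-2X(t)+X(t-h)$. The Fourier multiplier of $v\mapsto g_h$ is $2i(1-\cos h\xi)/\xi$, so Plancherel's theorem gives
$$\int_0^\infty\Gamma(h)\frac{dh}h=4\|v\|_{L^2}^2\int_0^\infty\frac{(1-\cos s)^2}{s^3}\,ds\le c. \tag{3.7}$$

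Next, we show that for all $h\in[\delta,1]$ and $\rho>0$,
$$2\Delta+\sum_{k=1}^5\nu_k\beta(kh)\le c\,\omega(h)+cL(\rho)\Big(\Gamma(h)+\frac{\rho^2}{h^2}\Big), \tag{3.8}$$
where
$$(\nu_1,\dots,\nu_5)=(-13,16,-9,32,-25),\qquad\sum_{k=1}^5\nu_k=1.$$
If $T-1\le5h$, this follows from (3.3) and (3.6). Otherwise, let $t\in J=[1+4h,T-h]$ and consider the points
$$Z_0=Z(t),\qquad Z_\pm=Z(t\pm h),\qquad Y=Z(t-4h)+4\big(Z(t)-Z(t-h)\big).$$
Convexity of $C$ gives $Y\in\mathcal K$. Moreover,
$$Y-Z_0=4\int_{t-h}^tZ'-\int_{t-4h}^tZ'=(d,0),\qquad d=3g_h(t-h)+2g_h(t-2h)+g_h(t-3h).$$
Write $a_0=\hat AZ_0$ and $a_\pm=\hat AZ_\pm$. Adding the two inequalities $\langle a_\pm-\hat AY,Z_\pm-Y\rangle\ge0$, we obtain
$$\langle a_+-2a_0+a_-,Y-Z_0\rangle-\sum_\pm\langle a_\pm-a_0,Z_\pm-Z_0\rangle\le\langle\hat AY-a_0,2Y-Z_+-Z_-\rangle. \tag{3.9}$$
The right side equals $t\langle A(x(t)+d/t)-Ax(t),2d-g_h(t)\rangle$. By (2.1), it is at most
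$$2L(\rho)(\|d\|+\rho)(2\|d\|+\|g_h(t)\|).$$
Its integral over $J$ is therefore at most $cL(\rho)(h^2\Gamma(h)+\rho^2)$.

For the left side, (3.4) gives
$$\begin{aligned}
\langle a_+,Y-Z_0\rangle&=-3U_{t+h}(h)+4U_{t+h}(2h)-U_{t+h}(5h),\\
\langle a_0,Y-Z_0\rangle&=4U_t(h)-U_t(4h),\\
\langle a_-,Y-Z_0\rangle&=3V_{t-h}(h)-U_{t-h}(3h).
\end{aligned}$$
Using also (3.5), we find that the left side of (3.9) equals
$$\begin{aligned}
&h\big(E(t+h)-E(t-h)\big)+4V_{t-h}(h)+V_t(h)\\
&\quad-4U_{t+h}(h)-9U_t(h)+4U_{t+h}(2h)-U_{t-h}(3h)+2U_t(4h)-U_{t+h}(5h).
\end{aligned}$$
Discard the nonnegative $V$-terms and integrate over $J$. By (3.2), for $i\in\{-1,0,1\}$ and $1\le k\le5$,
$$\Big|\int_JU_{t+ih}(kh)\,dt-k^2h^2\beta(kh)\Big|\le ch^2\omega(h),$$
since $J+ih$ omits a subset of $[1,T]$ of length $5h$. By (3.6),
$$\int_J\big(E(t+h)-E(t-h)\big)dt=\int_{T-2h}^TE-\int_{1+3h}^{1+5h}E\ge2h\Delta-ch\,\omega(h).$$
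Division by $h^2$ proves (3.8).

Finally, we sum (3.8) over the scales. Write $h=e^{-\sigma}$ and $b(\sigma)=\beta(e^{-\sigma})$. The intervals
$$\Sigma_m=\{\sigma\in[0,\log(1/\delta)]:2^{m-1}\le L(e^{-\sigma})<2^m\},\quad m\ge1,$$
partition $[0,\log(1/\delta)]$. Choose an absolute constant $\epsilon\in(0,1)$ with $\sum_k|\nu_k|(k^\epsilon-1)\le1$. Fix $m$ such that $\Sigma_m$ has endpoints $\sigma'<\sigma''$, and define on $\mathbb R$
$$\phi(\sigma)=\min\big\{1,\,2^{-m}\exp\big(\epsilon\operatorname{dist}(\sigma,\{\sigma',\sigma''\})\big)\big\}.$$
Then $\int_{\Sigma_m}\phi\ge|\Sigma_m|-2m/\epsilon$. Since $\log\phi$ is $\epsilon$-Lipschitz and $\sum_k\nu_k=1$,
$$\sum_k\nu_k\phi(\sigma+\log k)\ge\phi(\sigma)\Big(1-\sum_k|\nu_k|(k^\epsilon-1)\Big)\ge0.$$
By (3.3), $0\le b\le6\cdot2^m$ on $(-\infty,\sigma'']$. Also, $\phi\le5\cdot2^{-m}$ within distance $\log5$ of either endpoint. Changing variables therefore produces boundary terms bounded by $c$, and
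$$\int_{\Sigma_m}\phi(\sigma)\sum_k\nu_kb(\sigma-\log k)\,d\sigma\ge\int_{\Sigma_m}b(\sigma)\sum_k\nu_k\phi(\sigma+\log k)\,d\sigma-c\ge-c.$$
Take $\rho=e^{-\sigma''}$ in (3.8). On $\Sigma_m$ we have
$$L(\rho)\le2^m,\qquad\omega(h)\le2^me^{-\sigma},\qquad2^m\phi(\sigma)\rho^2/h^2\le e^{\sigma-\sigma''}.$$
Integrating (3.8) against $\phi$ over $\Sigma_m$ and using $0<\Delta\le6$, we get
$$\Delta|\Sigma_m|\le cm+c\,2^m\int_{\Sigma_m}\big(e^{-\sigma}+\Gamma(e^{-\sigma})\big)\,d\sigma .$$
By (3.7), it follows that $\Delta\sum_m2^{-m}|\Sigma_m|\le c$. Since $\Omega(\delta)\le1+2\sum_m2^{-m}|\Sigma_m|$, we conclude that $\Delta\,\Omega(\delta)\le c$. □

Given $\{\alpha_n\}$ satisfying (C1), we shall use the numbers
$$W_0=0,\qquad W_1=1,\qquad W_{n+1}=W_n/(1-\alpha_n),$$
which increase to infinity.

**Theorem 3.2** *Let $C$ be a nonempty, bounded, closed and convex subset of a real Hilbert space. Let $\omega$ be a modulus satisfying (1.4), and let $A:C\to H$ be monotone and $\omega$-continuous. Let $\{x_n\}$ be generated by (1.3) from $x_1\in C$, under (C1) and (C2). Then $G(x_n)\to0$, and every weak cluster point of $\{x_n\}$ belongs to $VI(C,A)$. If $A$ is strongly monotone, then $\{x_n\}$ converges strongly to the unique solution.*

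*Proof* We may assume that $(C,A)$ is normalized. The characterization of the projection gives
$$\langle Ax_n,u_n-y\rangle\le r_n^{-1}\langle x_n-u_n,u_n-y\rangle\le1/r_n,\quad\forall y\in C,$$
and this also holds for $r_n=\infty$. Put $u=x_1$ on $[0,1)$ and $u=u_n$ on $[W_n,W_{n+1})$, and let $x(t)=t^{-1}\int_0^tu$. Then $x(W_n)=x_n$. For $t\in[W_n,W_{n+1})$ we have $\|x(t)-x_n\|\le\alpha_n$, and hence
$$\langle Ax(t),u(t)-y\rangle\le\omega(\alpha_n)+1/r_n.$$
Let $\tau\ge1$ and $1\le T\le2$. Lemma 3.1, applied to $t\mapsto u(\tau t)$, shows that
$$TG(x(T\tau))\le G(x(\tau))+c/\Omega(\delta), \tag{3.10}$$
provided that $\max\{\alpha_n,1/r_n\}\le\delta\le1$ whenever $[W_n,W_{n+1})$ meets $[\tau,T\tau)$.

The function $G$ is bounded on $C$. Taking $T=2$ and letting $\tau\to\infty$, we obtain $\limsup_{t\to\infty}G(x(t))\le c/\Omega(\delta)$ for every $\delta$. By (1.4), $G(x_n)\to0$.

Since $\langle Ay,x_n-y\rangle\le G(x_n)$ for all $y\in C$, Lemma 2.2 shows that weak cluster points are solutions. In the strongly monotone case, $\mu\|x_n-x^*\|^2\le\langle Ax_n,x_n-x^*\rangle\le G(x_n)$ for $x^*\in VI(C,A)$. □

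We now prove the converse. The example is a version of the game in which the larger number wins. Its triangular payoff matrix is split into dyadic blocks, as in the classical Rademacher–Menshov argument, and each scale is then truncated by Lemma 2.4.

**Theorem 3.3** *Let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$. Suppose that (C1) and (C2) hold and that, with $\alpha_0=1$,*
$$\inf_{n\ge1}r_n\min\{\alpha_{n-1},\alpha_n\}>0. \tag{3.11}$$
*Then there are a bounded closed convex set $C\subset\ell^2$, a strongly monotone $\omega$-continuous mapping $A:C\to\ell^2$ and $x_1\in C$ with the following properties. The sequence (1.3) is uniquely determined, satisfies $\inf_nG(x_n)>0$, and converges weakly to a point outside $VI(C,A)$.*

*Proof* First, we construct the set. Put $L_j=L(2^{-j/2})$ for $j\ge0$. Since $L\le L_j$ on $[2^{-j/2},2^{-(j-1)/2}]$,
$$\sum_{j=0}^N1/L_j\le3\,\Omega(2^{-N/2}),\quad\forall N\ge0. \tag{3.12}$$
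Hence $\Lambda=\sum_j1/L_j$ lies in $[1,\infty)$. Let $\lambda_j=(\Lambda L_j)^{-1/2}$ and $\gamma_j=\sum_{i<j}\lambda_i^2$, and note that $\sum_j\lambda_j^2=1$.

For $l\ge1$, put $w_l=W_l-W_{l-1}$ and $p_l=W_l+W_{l-1}$, and define $k(l)\ge0$ by $2^{k(l)}\le p_l<2^{k(l)+1}$. The vectors
$$\zeta_1=(1,0),\qquad\zeta_l=\big(2^{-k(l)}p_l,\ 2^{k(l)}/W_{l-1}\big)\quad(l\ge2)$$
have nonnegative entries and norm at most $\kappa=3+\sup_{n\ge1}(1-\alpha_n)^{-1}$.

Let $\mathcal D_j$ be the family obtained by dividing each interval $D_k=[2^k,2^{k+1})$, $k\ge0$, into $2^j$ equal half-open intervals. Let $I_j(l)\in\mathcal D_j$ be the interval containing $p_l$. In $H_j=\ell^2(\mathcal D_j;\mathbb R^2)$, write $\zeta\otimes I$ for the vector whose only nonzero entry is $\zeta$, at the index $I$. Put
$$v_l^j=\zeta_l\otimes I_j(l)$$
if $j=0$ or if $I_{j-1}(l)$ contains at least two of the points $p_i$, and put $v_l^j=0$ otherwise. With a further unit vector $e_0$, define
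$$H=\mathbb Re_0\oplus\bigoplus_{j\ge0}H_j,\qquad e_l=(\lambda_jv_l^j)_{j\ge0}\quad(l\ge1),\qquad C=\overline{\operatorname{conv}}\{e_l:l\ge0\}.$$
Then $\operatorname{diam}C\le2\kappa$. The iterates will turn out to be
$$y_n=\frac1{W_n}\sum_{l=1}^nw_le_l=(\lambda_j\xi_n^j)_{j\ge0},\qquad\xi_n^j=\frac1{W_n}\sum_{l=1}^nw_lv_l^j.$$

We claim that
$$\|\xi_n^j\|\le\rho_j:=2\kappa\,2^{-j/2}. \tag{3.13}$$
This is clear for $j=0$. For $j\ge1$ and $I\in\mathcal D_j$, let $m_I$ be the sum of $w_l/W_n$ over those $l\le n$ with $p_l\in I$ and $v_l^j\ne0$. Suppose that $m_I>0$ and $I\subset D_k$. The points $p_i$ in the parent of $I$ are $p_a,\dots,p_b$ for some $a<b$. Since $p_{l+1}-p_l=w_l+w_{l+1}$ and $2^k\le p_n\le2W_n$,
$$W_nm_I\le\sum_{l=a}^bw_l\le p_b-p_a\le2^{k-j+1}\le2^{2-j}W_n .$$
As $\sum_Im_I\le1$, we get $\|\xi_n^j\|^2\le\kappa^2\sum_Im_I^2\le\kappa^22^{2-j}$, which is (3.13).

Next, we construct the mapping. Let $M(s,t)=(0,s)$ on $\mathbb R^2$. Define an operator $R_0$ on $H_0$ by
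$$R_0(\zeta\otimes D_k)=\sum_{k'>k}2^{k-k'}M\zeta\otimes D_{k'}.$$
For $j\ge1$, let $I,I'$ be the left and right halves of a member of $\mathcal D_{j-1}$, and put
$$R_j(\zeta\otimes I)=(M\zeta+\gamma_j\zeta)\otimes I',\qquad R_j(\zeta\otimes I')=0.$$
The operators $S_j=R_j^*-R_j$ are skew-adjoint with norm at most $4$. Let $\Phi_j$ be given by Lemma 2.4 for $S_j$ and $\rho_j$. Writing $x^j$ for the $H_j$-component of $x$, set
$$Fx=x-\tfrac12e_0+\big(\lambda_j^{-1}\Phi_j(x^j/\lambda_j)\big)_{j\ge0}.$$
If $t=\|x-y\|>0$, then
$$\lambda_j^{-1}\|\Phi_j(x^j/\lambda_j)-\Phi_j(y^j/\lambda_j)\|\le c\Lambda L_j\min\{\|x^j-y^j\|,\lambda_j\rho_j\}.$$
The right side is at most $c\Lambda L(t)\|x^j-y^j\|$ when $2^{-j/2}\ge t$, and at most $c\kappa\Lambda\lambda_j\omega(t)$ when $2^{-j/2}<t$. Summing the squares with $y=0$ shows that $F$ is well defined. Summing them for $x,y\in C$, where $t\le2\kappa\omega(t)$, gives
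$$\|Fx-Fy\|\le c\kappa\Lambda\,\omega(\|x-y\|). \tag{3.14}$$
Each $\Phi_j$ is monotone, so $F$ is strongly monotone.

Next, we compute $\langle Fy_n,e_m\rangle$. For $l,m\ge1$, put
$$Q(l,m)=\langle e_l,e_m\rangle+\sum_i\langle S_iv_l^i,v_m^i\rangle.$$
Let $l<m$, and let $j$ be the first level with $I_j(l)\ne I_j(m)$. Neither $v_l^i$ nor $v_m^i$ vanishes for $i\le j$, so $\langle e_l,e_m\rangle=\gamma_j\langle\zeta_l,\zeta_m\rangle\ge0$. Only the term $i=j$ contributes to the sum, and it equals
$$-\langle R_jv_l^j,v_m^j\rangle=-p_l/W_{m-1}-\gamma_j\langle\zeta_l,\zeta_m\rangle.$$
By skew-adjointness, we conclude that
$$Q(l,m)=-p_l/W_{m-1}\quad(l<m),\qquad Q(l,m)\ge0\quad(l\ge m).$$
By (3.13), $\Phi_j\xi_n^j=S_j\xi_n^j$. Hence $\langle Fy_n,e_m\rangle=W_n^{-1}\sum_{l\le n}w_lQ(l,m)$ for $m\ge1$. Since $w_lp_l=W_l^2-W_{l-1}^2$, this gives
$$\langle Fy_n,e_m\rangle=-\frac{W_n}{W_{m-1}}\quad(m>n),\qquad\langle Fy_n,e_m\rangle\ge-\frac{W_{m-1}}{W_n}\quad(1\le m\le n).$$
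Also $\langle Fy_n,e_0\rangle=-\frac12$. Thus the value at $e_{n+1}$ is $-1$, and the value at every other $e_m$ is larger by at least $\epsilon_n=\min\{\alpha_{n-1},\alpha_n,\frac12\}$. It follows that
$$\langle Fy_n,z-e_{n+1}\rangle\ge\frac{\epsilon_n}{2\kappa}\|z-e_{n+1}\|,\quad\forall z\in C, \tag{3.15}$$
because the points $z$ satisfying this inequality form a closed convex set containing all $e_m$. Since $\langle Fy_n,y_n\rangle=\|y_n\|^2$, we also have
$$\sup_{z\in C}\langle Fy_n,y_n-z\rangle=1+\|y_n\|^2. \tag{3.16}$$

Finally, use (3.11) to choose $\mu>0$ with $\mu r_n\epsilon_n\ge4\kappa^2$ for all $n$. Let $A=\mu F$ and $x_1=e_1=y_1$. If $r_n<\infty$, then (3.15) gives
$$\langle y_n-r_nAy_n-e_{n+1},z-e_{n+1}\rangle\le0,\quad\forall z\in C,$$
so $P_C(y_n-r_nAy_n)=e_{n+1}$. If $r_n=\infty$, then (3.15) shows that $e_{n+1}$ is the unique minimizer. As $y_{n+1}=(1-\alpha_n)y_n+\alpha_ne_{n+1}$, induction gives $x_n=y_n$. By (3.16), $G(x_n)\ge\mu$.

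Vectors $e_l$ with different values of $k(l)$ are orthogonal, and $k(l)\to\infty$. Hence $e_l\rightharpoonup0$, and therefore $x_n\rightharpoonup0\in C$. But $\langle A0,e_0\rangle=-\mu/2<0$, so $0\notin VI(C,A)$. □

Condition (3.11) holds for the Frank–Wolfe method with any weights, and also for $\alpha_n=1/(n+1)$, $r_n=n$. The two theorems thus answer the question of Sect. 1.

**Corollary 3.4** *Let $\omega$ be a modulus. Consider all sequences (1.3) satisfying (C1) and (C2), for all monotone $\omega$-continuous mappings on bounded closed convex subsets of Hilbert spaces. The following are equivalent:*

(i) *$\int_0^1dt/\omega(t)=\infty$;*

(ii) *$G(x_n)\to0$ for every such sequence;*

(iii) *all weak cluster points of every such sequence are solutions;*

(iv) *every such sequence for which $A$ is strongly monotone converges strongly to the solution.*

*The equivalence remains true if only the Frank–Wolfe method is considered, with any one fixed sequence $\{\alpha_n\}$ satisfying (C1).*

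*Remark 3.5* The set in Theorem 3.3 is not compact. We do not claim that (1.4) is necessary on a fixed set, in a fixed finite dimension, or for parameters violating (3.11).

The Osgood integral also gives the rate.

**Theorem 3.6** *Let $\omega$ be any modulus and $\alpha_n=1/(n+1)$.*

(i) *If $(C,A)$ is normalized and $n\le r_n\le\infty$, then (1.3) satisfies*
$$G(x_n)\le\frac{G(x_1)}n+\frac c{\Omega(1/n)},\quad\forall n\ge1.$$

(ii) *Let $\mathcal G_n$ be the supremum of $G(x_n)$ over all normalized pairs in Hilbert spaces and all sequences (1.1) with $G(x_1)\le1$. Then*
$$\frac1{c\,\Omega(1/n)}\le\mathcal G_n\le\frac c{\Omega(1/n)},\quad\forall n\ge1.$$

*Proof* Here $W_n=n$. Taking $\tau=2^k$ and $\delta=2^{-k}$ in (3.10), we get
$$nG(x_n)\le2^kG(x_{2^k})+c\,2^k/\Omega(2^{-k}),\qquad2^k\le n\le2^{k+1}. \tag{3.17}$$
Hence $nG(x_n)\le G(x_1)+c\sum_{i=0}^k2^i/\Omega(2^{-i})$. Since $\omega(t)\ge t$ on $[0,1]$, we have $\Omega(1/n)\le(k+2-i)\Omega(2^{-i})$. This proves (i). The upper bound in (ii) follows because $\Omega(1/n)\le n$.

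For the lower bound, fix $n$ and repeat the construction of Theorem 3.3 using only the points $p_l=2l-1$, $1\le l\le n+1$. If $j\ge1$ and $v_l^j\ne0$, then $2<2^{k(l)-j+1}$ and $2^{k(l)}\le2n+1$, so $2^j\le n$. We may therefore keep only the levels $j\le\log_2n$, both in $H$ and in the sum defining $\Lambda$. No condition on $\omega$ is now needed, $\kappa=5$, and (3.12) gives $\Lambda\le3\Omega(1/n)$.

Formulas (3.14)–(3.16) hold for $y_1,\dots,y_n$ with the same proofs. These points are therefore the first $n$ iterates of (1.1) for $F$. The gap is at most $2$ at $y_1$ and at least $1$ at $y_n$. Normalizing with $D=10$ and $K=c\Lambda\ge1$ gives the lower bound. □

For example, let $\omega(t)$ be comparable to $t\log^\theta(1/t)$ near zero. Then $\mathcal G_n$ has exact order $(\log n)^{\theta-1}$ for $0\le\theta<1$ and $1/\log\log n$ for $\theta=1$. For $\theta>1$ it stays bounded away from zero.

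## 4 Application to Viscosity Approximation

For a merely monotone mapping, Theorem 3.2 does not assert convergence of the whole sequence. A slowly vanishing viscosity term inside the long step gives the strong convergence that was sought for (1.2).

**Theorem 4.1** *Let $C$, $\omega$ and $A$ be as in Theorem 3.2, and let $f:C\to C$ be a Meir–Keeler contraction. Let $n\le r_n\le\infty$ and $\theta_k=\Omega(2^{-k})^{-1/2}$. Given $x_1\in C$, define, for $k\ge0$ and $2^k\le n<2^{k+1}$,*
$$u_n=P_C\big(x_n-r_n[Ax_n+\theta_k(x_n-f(x_n))]\big),\qquad x_{n+1}=\frac{nx_n+u_n}{n+1}.$$
*Then $\{x_n\}$ converges strongly to the unique $x^*\in VI(C,A)$ such that*
$$\langle f(x^*)-x^*,z-x^*\rangle\le0,\quad\forall z\in VI(C,A). \tag{4.1}$$

*Proof* By Lemmas 2.2 and 2.3, the Meir–Keeler contraction $P_{VI(C,A)}\circ f$ has a unique fixed point $x^*$, and it is characterized by (4.1). From (1.4) and $0\le\Omega(2^{-k-1})-\Omega(2^{-k})\le\log2$, we obtain $\theta_k\to0$ and $\theta_{k+1}/\theta_k\to1$.

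Since $f$ is nonexpansive, the mappings $A_k=A+\theta_k(I-f)$ are monotone and $\omega$-continuous with a common constant. Let $G_k$ be the gap function of $A_k$. The proof of (3.17) uses the rule for choosing $u_i$ only when $2^k\le i<n$. After normalization, it gives
$$nG_k(x_n)\le2^k\big(G_k(x_{2^k})+O(\theta_k^2)\big),\qquad2^k\le n\le2^{k+1}. \tag{4.2}$$
Moreover, $\sup_C|G_{k+1}-G_k|=o(\theta_k)$. The numbers $q_k=G_k(x_{2^k})/\theta_k$ thus satisfy $q_{k+1}\le(\frac12+o(1))q_k+o(1)$, so $q_k\to0$. By (4.2), $G_k(x_n)=o(\theta_k)$ uniformly for $2^k\le n<2^{k+1}$.

In particular $G(x_n)\to0$, so all weak cluster points lie in $VI(C,A)$. By (4.1),
$$\liminf_{n\to\infty}\langle x^*-f(x^*),x_n-x^*\rangle\ge0.$$
On the other hand, $\langle Ax_n,x_n-x^*\rangle\ge0$, and so
$$\langle x_n-f(x_n),x_n-x^*\rangle\le G_k(x_n)/\theta_k\to0.$$
Subtracting, we obtain
$$\limsup_{n\to\infty}\big(\|x_n-x^*\|^2-\langle f(x_n)-f(x^*),x_n-x^*\rangle\big)\le0.$$
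By Lemma 2.3, the expression in parentheses is at least $(1-k_\epsilon)\epsilon^2$ whenever $\|x_n-x^*\|\ge\epsilon$. Hence $x_n\to x^*$. □

## 5 Application to Saddle Point Problems

Let $C_1,C_2$ be nonempty, bounded, closed and convex subsets of real Hilbert spaces. Let $\Theta$ be differentiable near $C=C_1\times C_2$ and, on $C$, convex in the first variable and concave in the second. Put $A=(\nabla_1\Theta,-\nabla_2\Theta)$.

**Theorem 5.1** *Suppose that $A$ is $\omega$-continuous on $C$ for a modulus satisfying (1.4). Let $x_n=(y_n,z_n)$ be generated by (1.3) under (C1) and (C2). Then*
$$\sup_{z\in C_2}\Theta(y_n,z)-\inf_{y\in C_1}\Theta(y,z_n)\longrightarrow0.$$
*If $\alpha_n=1/(n+1)$ and $r_n\ge n$, this duality gap is $O(1/\Omega(1/n))$.*

*Proof* For $x=(y,z)$ and $x'=(y',z')$ in $C$, convexity and concavity give
$$\Theta(y,z')-\Theta(y',z)\le\langle Ax,x-x'\rangle.$$
Adding the same inequality with $x$ and $x'$ interchanged shows that $A$ is monotone. Taking the supremum over $x'$ shows that the duality gap at $x$ is at most $G(x)$. Theorems 3.2 and 3.6(i) now apply. □

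## References

1. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Q. **3**, 95–110 (1956)
2. Xu, H.K.: Convergence analysis of the Frank–Wolfe algorithm and its generalization in Banach spaces. arXiv:1710.07367 (2017)
3. Hammond, J.H.: Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms. Ph.D. thesis, MIT (1984)
4. Robinson, J.: An iterative method of solving a game. Ann. Math. **54**, 296–301 (1951)
5. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
6. Zhu, D.L., Marcotte, P.: Modified descent methods for solving the monotone variational inequality problem. Oper. Res. Lett. **14**, 111–120 (1993)
7. Sunthrayuth, P., Cho, Y.J., Kumam, P.: Viscosity approximation methods for zeros of accretive operators and fixed point problems in Banach spaces. Bull. Malays. Math. Sci. Soc. **39**, 773–793 (2016)
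8. Hough, M.: Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104 (2026)
9. Gidel, G., Jebara, T., Lacoste-Julien, S.: Frank–Wolfe algorithms for saddle point problems. arXiv:1610.07797 (2016)
10. Harks, T.: Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127 (2026)
11. Osgood, W.F.: Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy–Lipschitz'schen Bedingung. Monatsh. Math. Phys. **9**, 331–345 (1898)
12. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
13. Meir, A., Keeler, E.: A theorem on contraction mappings. J. Math. Anal. Appl. **28**, 326–329 (1969)
14. Suzuki, T.: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)
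15. Andersen, E.D., Ye, Y.: On a homogeneous algorithm for the monotone complementarity problem. Math. Program. **84**, 375–399 (1999)
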